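# $p$-Norm Flow Diffusion for Spectral Expander Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level cuts of $p$-norm flow diffusion were introduced to find clusters of low conductance. We ask what the diffusion certifies about the graph that remains when a level cut is removed. We show that if nodes with a large dual value become seeds themselves, then the remainder inherits the spectral gap of the $q$-Laplacian, where $p\ge2$ and $1/p+1/q=1$.

This gives expander pruning without the Cheeger loss. After $k\le c_\epsilon\lambda\,\mathrm{vol}(G)$ adversarial edge deletions from a graph with gap $\lambda$, removing volume $O(k/(\epsilon\lambda))$ restores a gap of $(1-\epsilon)\lambda$. For $p=2$, pruning by conductance guarantees only order $\lambda^2$, and we show that this loss can occur. The pruned set can be maintained online by a deterministic, strongly local algorithm, with constant amortized time per deletion when $\lambda$ and $\epsilon$ are constants. The construction can also preserve the mixing time up to an additive $O(1/(\epsilon\lambda))$. For fixed $\epsilon$, our bounds on the volume and cut-size of the pruned set are optimal.

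## 1 Introduction

A well-connected graph can lose its connectivity after a few edge deletions. *Expander pruning* says that the damage is always confined: one can discard a small set of nodes so that the rest is well connected again. This is a basic tool for fault-tolerant networks [3, 18] and dynamic graph algorithms [15, 16].

Pruning theorems usually measure connectivity by conductance. However, random walks and iterative linear solvers are governed by the spectral gap. Translating a gap $\lambda$ into conductance, pruning, and translating back leaves a gap of order $\lambda^2$. It is not evident that this can be avoided. The combinatorial argument works because discarding a sparse cut reduces the number of missing edges at the remaining nodes. Discarding a spectral bottleneck can increase that number by a polynomial factor, so the repair may create more damage than it removes.

Fountoulakis, Wang and Yang [8] introduced $p$-norm flow diffusion, which interpolates between spectral diffusion ($p=2$) and max flow ($p\to\infty$). They study what lies *inside* a level cut of the dual solution. In this paper we study what lies *outside*. Does the $p$-norm flow certify that the complement of a level cut is well connected in the dual norm?

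For a fixed source it need not. A leaf just below the threshold is isolated if its neighbor lies above the threshold. We show that one change to the source makes the answer positive, with almost no loss. For $p=2$, the change is that each high node emits new mass in proportion to its dual value, at a rate slightly below $\lambda$.

### 1.1 Our Main Contributions

Let $\lambda_q$ be the gap of the $q$-Laplacian, defined in Section 2. It is the usual spectral gap for $q=2$, and it tends to the conductance as $q\to1$. Suppose that $\lambda_q(G)\ge\lambda$ and that $k\le c_\epsilon\lambda\,\mathrm{vol}(G)$ edges are deleted.

Our first result (Theorem 5) finds a level cut $P$ whose removal leaves a graph $H$ with
$$\lambda_q(H)\ge(1-\epsilon)\lambda,\qquad \mathrm{vol}(P)=O\Big(\frac{k}{\epsilon\lambda}\Big),\qquad |E(P,V\setminus P)|=O\Big(\frac{k}{\epsilon\lambda^{1/p}}\Big).$$
For fixed $\epsilon$, the last two bounds are optimal (Section 6). For $p=2$, if $G$ mixes in time $\tau\ge 1/\lambda$ and $k\le c_\epsilon\mathrm{vol}(G)/\tau$, we can also make $H$ mix from every starting node in time $\tau+O(1/(\epsilon\lambda))$ (Theorem 8).

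Our second result (Theorem 9) maintains a growing pruned set under online deletions, in amortized time
$$O_\epsilon\big(\lambda^{-1-1/q}\min\{\lambda^{-1/q},\ \log(2k/\lambda)\}\big).$$
This does not depend on the size of the graph. For the spectral gap it is $\widetilde O_\epsilon(\lambda^{-3/2})$. All constants are uniform in $p$, so large $p$ also gives a new result for conductance (Corollary 11).

The constants that depend on $\epsilon$ are large. Both $1/c_\epsilon$ and the factor in $O_\epsilon$ are $\exp(O(\epsilon^{-2}))$, and $\exp(O(1/\epsilon))$ for $p=2$. Every unsubscripted $O(\cdot)$ hides an absolute constant.

### 1.2 Previous Work

Pruning goes back to Upfal [18]. Bagchi et al. [3] showed that a $1-\epsilon$ fraction of the node expansion can be retained, by a procedure not known to run in polynomial time.

The closest work is that of Saranurak and Wang [16], which improves on [15]. Given $k\le\phi|E|/10$ online deletions from a graph of conductance $\phi$, they retain conductance $\phi/6$. They prune volume at most $8k/\phi$ with cut-size at most $4k$, in total time $O(k\phi^{-2}\log|E|)$. We take from them the idea of placing mass at deleted edges and using the flow as a certificate. Corollary 11 improves $\phi/6$ to $(1-\epsilon)\phi$ and removes the dependence on $|E|$ from the time. Their constants are much better than ours, and their cut-size bound holds at all times, while ours holds on average over the threshold.

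Meierhans, Probst Gutenberg and Saranurak [14] obtain worst-case update time $\widetilde O(\phi^{-2})$ with a polylogarithmic loss in conductance. Robustness to deletions is also known for length-constrained expanders [11] and for specially designed routing graphs [12]. We know of no earlier result that retains a constant fraction of a small spectral gap in general graphs. Other work on flow diffusion and $q$-norm cuts, such as [6, 13], concerns fast solvers and cluster recovery.

We use discrete forms of several classical tools: Picone's inequality [2], Hardy inequalities derived from supersolutions (see [9]), the Stroock–Varopoulos inequality, and IMS localization [7]. We prove the versions we need. The algorithm adapts $\epsilon$-relaxation for convex costs [4] and the use of dynamic trees in [10, 17].

## 2 Preliminaries and Notations

The graph $G=(V,E)$ is connected, simple and undirected. We write $d(v)$ for degrees and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. Fix $p\in[2,\infty)$ and $q=p/(p-1)\in(1,2]$, so that $(p-1)(q-1)=1$. For a subgraph $H$ with node set $W$ and a function $g:W\to\mathbb R$, let
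$$\|g\|^q=\sum_{v\in W}d(v)|g(v)|^q,\qquad \mathcal E_H(g)=\sum_{uv\in E(H)}|g(u)-g(v)|^q,$$
$$\lambda_q(H)=\min_{g\text{ non-constant}}\ \frac{\mathcal E_H(g)}{\min_c\|g-c\|^q}.$$
Degrees always refer to $G$, as if each lost edge were replaced by self-loops. Our lower bounds on $\lambda_q(H)$ therefore also hold for the degrees of $H$.

The conductance $\phi(H)$ is the minimum of $|E_H(S,W\setminus S)|/\min\{\mathrm{vol}(S),\mathrm{vol}(W\setminus S)\}$ over all cuts. We have
$$\lambda_q(G)\ge(\phi(G)/q)^q,\qquad \lambda_q(H)\le2^{q-1}\phi(H).\tag{1}$$
The first bound follows from the Cheeger inequality for the $q$-Laplacian [1, 5]. The second follows by testing an indicator function.

A flow is an antisymmetric function $f(u,v)$ on edges. Its net outflow in $H$ is $\mathrm{out}_H(v)=\sum_{u:\,uv\in E(H)}f(v,u)$, and we omit the subscript for $G$. We write $\langle y\rangle=|y|^{q-1}\mathrm{sign}(y)$, $y_+=\max\{y,0\}$ and $|\Delta|=\sum_v\Delta(v)$.

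## 3 Diffusion as a Certificate

**The Dual Solution.** Take a source $\Delta\ge0$ and sink capacities $\mu d(v)$, with $|\Delta|<\mu\,\mathrm{vol}(G)$. The choice in [8] is $\mu=1$, and other values amount to rescaling. The $p$-norm flow diffusion is the flow of least $p$-norm for which the mass $m=\Delta-\mathrm{out}$ satisfies $m\le\mu d$.

Its dual solution $x$ minimizes $\frac1q\mathcal E_G(x)-x^T(\Delta-\mu d)$ over $x\ge0$. The optimality conditions are
$$f(u,v)=\langle x(u)-x(v)\rangle,\qquad m\le\mu d,\qquad m(v)=\mu d(v)\ \text{ if }x(v)>0.\tag{2}$$
Nodes with $x(v)=0$ send no flow. Hence $m\ge0$ and $\mu\,\mathrm{vol}(\mathrm{supp}\,x)\le|\Delta|$.

**Lemma 1 (Monotonicity).** *If $\Delta\le\Delta'$ are two such sources, then their dual solutions satisfy $x\le x'$.*

*Proof.* Let $A=\{x>x'\}$. For $v\in A$, condition (2) gives $\mathrm{out}(v)=\Delta(v)-\mu d(v)\le\mathrm{out}'(v)$. However, $f(u,v)>f'(u,v)$ on every edge with $u\in A$ and $v\notin A$. Summing over $A$ shows that no such edge exists. Since $A\subseteq\mathrm{supp}\,x\ne V$, the set $A$ is empty. ∎

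**The Primal Solution.** To obtain bounds uniform in $p$, we measure heights in units of flow. Call $(1+x(v))^{q-1}$ the *pressure* at $v$. An edge with pressures $a$ and $b$ at its ends carries the flow
$$J(a,b)=\langle a^{p-1}-b^{p-1}\rangle.$$
The function $J$ is continuous, antisymmetric, homogeneous of degree one, and increasing in $a$. It satisfies $|J(a,b)|\le\max\{a,b\}$. The next lemma lets such a flow bound the energy of an arbitrary function.

**Lemma 2 (Edge inequalities).** *Let $a\ge b>0$ and $X,Y\ge0$, and put $\Pi=J(a,b)\,(X^q/a-Y^q/b)$. Then:*

1. $J(a,b)\ge b\log^q(a/b)$.
2. $\Pi\le|X-Y|^q$.
3. $\Pi+\frac12\min\{X,Y\}^q\,|\log(a/b)|^q\le9|X-Y|^q$.
4. *If $1\le s\le p-1$ and $\sigma=(s+1)/q$, then $s\le\sigma\le p-1$ and $J(a,b)(a^s-b^s)\ge\frac s\sigma(a^\sigma-b^\sigma)^q$.*

*By symmetry, items 2 and 3 also hold for $a<b$.*

*Proof.* Assume $r=a/b>1$. Let $y=r^{1-p}$ and $\omega=(1-y)^{q-1}$. Then $J(a,b)=a\omega$ and $\Pi=\omega(X^q-rY^q)$. Since $p\ge2$,
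$$\omega(r-1)\ge(1-1/r)^{q-1}(r-1)=\Big(\frac{r-1}{r^{1/p}}\Big)^q\ge\Big(\frac{r-1}{\sqrt r}\Big)^q\ge\log^qr.\tag{3}$$
This gives item 1. By convexity, $X^q\le(1-y)^{1-q}|X-Y|^q+y^{1-q}Y^q$. As $y^{1-q}=r$, multiplying by $\omega$ gives item 2.

If $X^q\le\frac{1+r}2Y^q$, then (3) gives $\Pi\le-\frac12Y^q\log^qr$, and item 3 follows. Otherwise $X\ge r^{1/4}Y$, so $Y\log r\le4(X-Y)$, and item 3 follows from item 2.

For item 4, each of $s\le\sigma$ and $\sigma\le p-1$ is equivalent to $s\le p-1$. Thus $\omega\ge(1-r^{-\sigma})^{q-1}$, and concavity gives $1-r^{-s}\ge\frac s\sigma(1-r^{-\sigma})$. Multiply these two bounds and use $a^{s+1}=a^{\sigma q}$. ∎

## 4 Spectral Expander Pruning

### 4.1 Diffusion Setup

Let $F$ be a set of $k$ deleted edges, and let $d_F(v)$ count those at $v$. Given $\epsilon\in(0,1)$, set
$$\delta=\frac{\epsilon}{1000},\qquad K=e^{2/\delta},\qquad s=\min\Big\{p-1,\frac8\delta\Big\},\qquad\sigma=\frac{s+1}q,\qquad C=\frac{12K^{s+1}}\delta.$$
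Note that $1\le s\le\sigma\le9/\delta$ and $s/\sigma\ge1-\delta/8$.

**Assumption 1.** *We have $0<\mu\le\lambda\le\min\{1,\lambda_q(G)\}$ and $Ck\le\delta\mu\,\mathrm{vol}(G)/9$.*

We make this assumption throughout Sections 4 and 5. The choice $\mu=\lambda$ suffices except in Section 4.3.

The diffusion runs in the original graph $G$. Its source depends on the pressures $w:V\to[1,K]$, which we cap at $K$:
$$\Delta_w(v)=2K\,d_F(v)+(1-\delta)\lambda\,d(v)\,(w(v)-2)_+.\tag{4}$$
The first term pays for the deleted edges. The second turns nodes of high pressure into seeds.

We treat exact and approximate diffusions together. Fix a *resolution* $0\le\gamma\le\delta^3\mu^{1/q}$. If $\gamma>0$, we require $K$ and all $w(v)$ to be integer powers of $e^\gamma$. Put $I(v)=[w(v),e^\gamma w(v)]$ if $w(v)<K$, and $I(v)=[K,\infty)$ otherwise. Let $m=\Delta_w-\mathrm{out}$ and $D=\{w>1\}$. A pair $(w,f)$ is a *state* if:

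- **(S1)** every edge has $f(u,v)=J(a,b)$ for some $a\in I(u)$ and $b\in I(v)$;
- **(S2)** $m\ge0$ everywhere, and $m\ge\mu d$ on $D$.

A state is *settled* if $m(v)\le2\mu d(v)$ whenever $w(v)<K$. It is *local* if $\mathrm{vol}(D)\le\delta\,\mathrm{vol}(G)/9$. In every state, $\mu\,\mathrm{vol}(D)\le|\Delta_w|$, and flow runs downhill:
$$w(u)>w(v)\quad\Longrightarrow\quad f(u,v)\ge J\big(w(u),e^\gamma w(v)\big)\ge0.\tag{5}$$

We first show that re-seeding stays under control, because its rate is below the gap of $G$.

**Lemma 3 (Locality).** *In a local state, let $z=w^\sigma-1$ and $Q=4kK^{s+1}$. Then*
$$\lambda\|z\|^q\le2Q/\delta,\qquad\mathcal E_G(z)=O(Q/\delta),\qquad|\Delta_w|\le Ck.$$

*Proof.* Let $Z=\lambda\|z\|^q$. Since $\sigma\ge s\ge1$ and $q\le2$, we have pointwise
$$(w-2)_+\le z^q,\qquad(w^s-1)(w-1)\le w^{\sigma q}(1-w^{-\sigma})^2\le z^q.$$
The first bound gives $|\Delta_w|\le Q+Z$. The second, together with $\mathrm{out}\le\Delta_w$, gives
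$$\sum_{uv\in E}f(u,v)\big(w(u)^s-w(v)^s\big)=\sum_v\big(w(v)^s-1\big)\,\mathrm{out}(v)\le Q+(1-\delta)Z.$$

Consider an edge with $w(u)>w(v)$, and put $a=w(u)$ and $b=e^\gamma w(v)\le a$. By (5) and Lemma 2(4), its term on the left is at least $(1-\delta/8)(a^\sigma-b^\sigma)^q$. Moreover,
$$z(u)-z(v)\le(a^\sigma-b^\sigma)+\sigma\gamma\,(z(u)+1).$$
Here $u\in D$. The last terms therefore have $\ell_q$-norm, over all edges, at most $\sigma\gamma(\|z\|+\mathrm{vol}(D)^{1/q})\le18\delta^2(Q+Z)^{1/q}$. By Minkowski's inequality,
$$\mathcal E_G(z)^{1/q}\le\Big(\frac{Q+(1-\delta)Z}{1-\delta/8}\Big)^{1/q}+18\delta^2(Q+Z)^{1/q}.\tag{6}$$

Let $\nu=\mathrm{vol}(D)/\mathrm{vol}(V\setminus D)\le\delta/8$. Since $z$ vanishes outside $D$, Hölder's inequality gives, for every $c$,
$$\|z\|\le\|(z-c)1_D\|+\nu^{1/q}\|(z-c)1_{V\setminus D}\|\le(1+\nu^{p-1})^{1/p}\|z-c\|.$$
Hence $\mathcal E_G(z)^{1/q}\ge(1-\delta/8)Z^{1/q}$. If $Z>2Q/\delta$, dividing (6) by $Z^{1/q}$ yields
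$$1-\delta/8\le(1-3\delta/8)^{1/q}+36\delta^2\le1-3\delta/16+36\delta^2.$$
This is false for $\delta\le10^{-3}$. So $Z\le2Q/\delta$. The other two claims follow from (6) and from $|\Delta_w|\le Q+Z$. ∎

**Proposition 4 (Existence).** *There is an exact $p$-norm flow diffusion $(x,f)$ whose source is $\Delta_w$ for $w=\min\{K,(1+x)^{q-1}\}$, and for which $(w,f)$ is a settled local state with $\gamma=0$.*

*Proof.* Start with $\Delta_0=2Kd_F$. Let $(x_j,f_j)$ be the diffusion of $\Delta_j$, let $w_j$ be its capped pressure, and set $\Delta_{j+1}=\Delta_{w_j}$. By Lemma 1, these sequences increase for as long as they are defined.

Suppose $|\Delta_j|\le Ck$, which holds for $j=0$. Then $(w_j,f_j)$ is a state, by (2) and $\Delta_{j+1}\ge\Delta_j$. It is local because $\mathrm{vol}(\mathrm{supp}\,x_j)\le Ck/\mu$. Lemma 3 gives $|\Delta_{j+1}|\le Ck$.

Thus the sources increase to a limit of total mass at most $Ck$. By Lemma 1 the $x_j$ are bounded, so they also converge. The conditions (2) pass to the limit. ∎

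### 4.2 Pruning Guarantee

For $h\in[\frac14,\frac12]$, consider the level cut $P_h=\{v:z(v)\ge hK^\sigma\}$. It equals $\{w\ge\theta\}$ for a threshold $\theta\in[K/4,K]$.

**Theorem 5.** *Let $(w,f)$ be a settled local state, let $h\in[\frac14,\frac12]$, and let $H=(G-F)[V\setminus P_h]$. Then:*

1. $\lambda_q(H)\ge(1-\epsilon)\lambda$.
2. $\mathrm{vol}(P_h)=O(k/(\epsilon\lambda))$.
3. *The average of $|E(P_h,V\setminus P_h)|$ over $h$ is $O(k/(\epsilon\lambda^{1/p}))$.*

Items 2 and 3 follow from Lemma 3. Indeed, $\mathrm{vol}(P_{1/4})\le\|z\|^q(4/K^\sigma)^q\le128k/(\delta\lambda)$. Applying Hölder's inequality to the edges that meet $P_{1/4}$ gives
$$\int_{1/4}^{1/2}|E(P_h,V\setminus P_h)|\,dh\le K^{-\sigma}\mathcal E_G(z)^{1/q}\,\mathrm{vol}(P_{1/4})^{1/p}=O\Big(\frac k{\delta\lambda^{1/p}}\Big).$$

We now prove item 1. Let $W=V\setminus P_h$. An edge of $G$ is *lost* if it is not in $H$. For $v\in W$, let $\ell(v)$ count the lost edges at $v$, and put
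$$\beta(v)=\Big(\log\frac K{8w(v)}\Big)_+.$$
The next lemma explains why pruning does not cascade: every lost edge adds to the outflow in $H$.

**Lemma 6 (Outflow).** *For every $v\in W$,*
$$\frac{\mathrm{out}_H(v)}{w(v)}\ge\lambda d(v)\Big(1-\delta-\frac4{w(v)}\Big)+\ell(v)\beta(v)^q.$$

*Proof.* By the definition of $m$,
$$\mathrm{out}_H(v)=(1-\delta)\lambda d(v)(w(v)-2)_+-m(v)+\sum_{uv\text{ lost}}\big(f(u,v)+2K\cdot1_{uv\in F}\big).\tag{7}$$
We have $m(v)\le2\lambda d(v)$, so it suffices to show that each summand is at least $w(v)\beta(v)^q$.

If $u\notin W$, then $w(u)/(e^\gamma w(v))\ge\max\{1,K/(8w(v))\}$, and the bound follows from (5) and Lemma 2(1). If $u\in W$, then $uv\in F$ and $|f(u,v)|\le K$. The summand is then at least $K\ge J(K,w(v))$, and Lemma 2(1) applies again. ∎

For an edge $e=uv$ of $H$, fix $a,b$ as in (S1) and let $\rho_e=|\log(a/b)|$. For $g:W\to\mathbb R$, write
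$$g_e=\min\{|g(u)|,|g(v)|\},\qquad N(g)=\mathcal E_H(g)^{1/q}+2\gamma\|g\|.$$

**Lemma 7 (Certificate).** *For every $g:W\to\mathbb R$,*
$$\sum_{v\in W}\ell(v)\beta(v)^q|g(v)|^q+\frac12\sum_{e\in E(H)}g_e^q\rho_e^q\le9N(g)^q+4\lambda\|g\|^q.\tag{8}$$
*If $g$ is supported on $\{w\ge4/\delta\}$, then also*
$$(1-2\delta)\lambda\|g\|^q\le N(g)^q.\tag{9}$$

*Proof.* On each edge $uv$ of $H$, apply Lemma 2 with
$$X=|g(u)|\,(a/w(u))^{1/q},\qquad Y=|g(v)|\,(b/w(v))^{1/q}.$$
Then $\Pi=f(u,v)\big(|g(u)|^q/w(u)-|g(v)|^q/w(v)\big)$. These terms sum to $\sum_v|g(v)|^q\,\mathrm{out}_H(v)/w(v)$, which Lemma 6 bounds from below.

We also have $\min\{X,Y\}\ge g_e$ and $|X-Y|\le|g(u)-g(v)|+2\gamma\max\{|g(u)|,|g(v)|\}$. Hence $\sum_e|X-Y|^q\le N(g)^q$. Now (8) follows from Lemma 2(3), and (9) from Lemma 2(2). ∎

Inequality (9) handles functions that live at high pressure, and the gap of $G$ handles those at low pressure. We split a general function into two such parts and use (8) to pay for the split.

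*Proof of Theorem 5(1).* For $v\in W$, let $\xi(v)=\min\{1,\delta\beta(v)\}$. Let $\chi(v)=(\eta(v),\zeta(v))$ be the unique point with
$$\eta,\zeta\ge0,\qquad\eta^q+\zeta^q=1,\qquad\eta-\zeta=2\xi-1.$$
As $\xi$ grows, $\eta$ increases and $\zeta$ decreases. Hence $\|\chi(u)-\chi(v)\|_1=2|\xi(u)-\xi(v)|$ and $\eta\le2\xi$. In particular,
$$\eta\le2\delta\beta,\qquad\|\chi(u)-\chi(v)\|_q\le2\delta(\rho_e+\gamma)\quad\text{for }e=uv\in E(H).$$
Where $\zeta>0$, we have $\beta<1/\delta$, and so $w>e^{1/\delta}/8\ge4/\delta$.

Let $g$ be a non-constant function on $W$. By continuity, we can add a constant to $g$ so that $\sum_vd(v)\langle\eta(v)g(v)\rangle=0$. Extend $\eta g$ by zero to $V$. Then $c=0$ minimizes $\|\eta g-c\|$, so
$$\lambda\|\eta g\|^q\le\mathcal E_G(\eta g).$$
Scale $g$ so that $\lambda\|g\|^q=1$, which gives $\gamma\|g\|\le\delta^3$. It suffices to show $\mathcal E_H(g)\ge1-\epsilon$, so we may assume $\mathcal E_H(g)\le1$.

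Add inequality (9) for $\zeta g$ to the last display, and use $\eta^q+\zeta^q=1$. Taking $q$-th roots gives
$$1-2\delta\le\big(\mathcal E_G(\eta g)+N(\zeta g)^q\big)^{1/q}\le\big(\mathcal E_G(\eta g)+\mathcal E_H(\zeta g)\big)^{1/q}+2\delta^3.\tag{10}$$

We bound the last bracket edge by edge. An edge $e=uv$ of $H$ contributes the $q$-th power of
$$\|g(u)\chi(u)-g(v)\chi(v)\|_q\le|g(u)-g(v)|+2\delta g_e(\rho_e+\gamma).$$
A lost edge $e$ contributes at most $2(2\delta)^q\sum_{v\in e\cap W}\beta(v)^q|g(v)|^q$. Since $N(g)\le1+2\delta^3$, inequality (8) gives
$$2\sum_v\ell(v)\beta(v)^q|g(v)|^q+\sum_eg_e^q\rho_e^q\le28.$$
By Minkowski's inequality,
$$\big(\mathcal E_G(\eta g)+\mathcal E_H(\zeta g)\big)^{1/q}\le\mathcal E_H(g)^{1/q}+2\delta(28+\delta^3).$$
With (10), this gives $\mathcal E_H(g)^{1/q}\ge1-60\delta$. Hence $\mathcal E_H(g)\ge1-120\delta\ge1-\epsilon$. ∎

### 4.3 Mixing Time Guarantee

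The continuous-time random walk on $G$ or $H$ crosses each available edge at $v$ at rate $1/d(v)$. Its stationary distribution is proportional to $d$. Let $\mathrm{dist}_G(t)$ and $\mathrm{dist}_H(t)$ be the total variation distances to stationarity at time $t$, from the worst starting node.

**Theorem 8.** *Let $p=2$, $\tau\ge1/\lambda$ and $\mu=1/\tau$. For the state of Proposition 4, the graph $H$ of Theorem 5 also satisfies*
$$\mathrm{dist}_H\big(\tau+4/(\delta\lambda)\big)\le\mathrm{dist}_G(\tau)+\epsilon.$$

*Proof.* On $W$ we have $w=1+x$, so the generator $\mathcal L$ of the walk on $H$ satisfies $\mathcal Lw=-\mathrm{out}_H/d$. In (7) we now have $m\le\mu d$, and each summand is at least $\theta-w(v)$. Thus
$$\mathcal Lw(v)+\frac{\ell(v)}{d(v)}\big(\theta-w(v)\big)\le\mu-\frac\lambda2(w(v)-2)_+.\tag{11}$$
In particular, $\mathcal Lw\le-\frac\lambda2(w-4)$. At time $t_0=4/(\delta\lambda)$, the expected pressure at the position of the walk is therefore at most $4+Ke^{-\lambda t_0/2}=5$.

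From time $t_0$, couple the walk with a walk on $G$ until the latter first uses a lost edge. At that moment, stop the process and assign it the pressure $\theta$. The left side of (11) is the drift of the pressure in this stopped process, and it is at most $\mu$. By Markov's inequality, the probability of stopping within time $\tau$ is at most $(5+\mu\tau)/\theta\le24/K$.

Finally, the two stationary distributions are at distance $\mathrm{vol}(P_h)/\mathrm{vol}(G)\le\delta/9$, and $24/K+\delta/9\le\epsilon$. ∎

## 5 Strongly Local Algorithm

Theorem 5 tolerates a resolution of order $\lambda^{1/q}$, so each node needs only $O_\epsilon(\lambda^{-1/q})$ pressure levels. We use this to maintain a settled state quickly. We assume access to degrees and adjacency lists, and we count real arithmetic, including powers, at unit cost.

**Theorem 9 (Online pruning).** *Let $0<\lambda\le\min\{1,\lambda_q(G)\}$. Given $k\le\delta\lambda\,\mathrm{vol}(G)/(9C)$ online edge deletions, a deterministic algorithm maintains a growing set $P$ such that, after the $i$-th deletion, $\mathrm{vol}(P)=O(i/(\epsilon\lambda))$ and the remaining graph on $V\setminus P$ has $\lambda_q\ge(1-\epsilon)\lambda$. The total running time is*
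$$O_\epsilon\big(k\,\lambda^{-1-1/q}\min\{\lambda^{-1/q},\ \log(2k/\lambda)\}\big).$$

Set $\mu=\lambda$, $L=\lceil2\delta^{-4}\lambda^{-1/q}\rceil$ and $\gamma=(\log K)/L$, and fix $h\in[\frac14,\frac12]$. The *target* of an arc is $\bar f(v,u)=e^\gamma J(w(v),w(u))$, and its *residual* is $\bar f(v,u)-f(v,u)$. An arc is *admissible* if its residual is positive. A node is *active* if $w(v)<K$ and $m(v)>2\lambda d(v)$.

> **Algorithm 1.** Initially $w=1$ and $f=0$, stored implicitly. When an edge is deleted:
>
> 1. Add it to $F$. This adds mass $2K$ at both endpoints.
> 2. While some node $v$ is active:
>    - **Push.** If an arc $(v,u)$ is admissible, send along it the smaller of its residual and $m(v)-\lambda d(v)$.
>    - **Raise.** Otherwise, multiply $w(v)$ by $e^\gamma$ and update $\Delta_w(v)$ by (4).
> 3. Report the new nodes of $P=P_h$.

**Lemma 10 (Invariants).** *The pair $(w,f)$ is always a local state.*

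*Proof.* We claim that $f(u,v)\le J(e^\gamma w(u),w(v))$ on every arc. Applied to both directions of an edge, this implies (S1) by continuity.

A push preserves the claim, because the target is at most this bound. Raising $v$ relaxes the bound on arcs leaving $v$. Just before the raise, no arc leaving $v$ is admissible. So every arc entering $v$ has $f(u,v)\le J(e^\gamma w(u),e^\gamma w(v))$, which is the bound needed after the raise.

Condition (S2) holds because sources only grow, a push leaves at least $\lambda d(v)$ at $v$, and only active nodes are raised. Finally, suppose that $v$ is about to enter $D$. Every node of $D\cup\{v\}$ has $m\ge\lambda d$. Lemma 3, applied to the current state, gives $\mathrm{vol}(D\cup\{v\})\le Ck/\lambda$. So the next state is local. ∎

*Proof of Theorem 9.* The state is settled whenever the loop ends, and $w$ never decreases. The guarantees on $P$ therefore follow from Theorem 5. It remains to bound the time.

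Let $R$ be the sum of $d(v)$ over all raises. Each node is raised at most $L$ times, so
$$R\le L\cdot Ck/\lambda=O_\epsilon(k\lambda^{-1-1/q}).$$
We keep lists of active nodes and admissible arcs, and update them in time $O(d(v))$ when $v$ is raised. Call a push *saturating* if it reduces the residual to zero. Residuals start at zero, and a zero residual changes only when an endpoint is raised. So there are at most $R$ saturations.

*First bound.* Let $\Psi=\sum_e|\bar f(e)-f(e)|$. Every push decreases $\Psi$ by the amount sent, which exceeds $\lambda$ if the push is not saturating. A raise increases $w(v)^{p-1}$ by at most $(p-1)\gamma K^{p-1}$. Since $|\langle y\rangle-\langle y'\rangle|\le2|y-y'|^{q-1}$, each target at $v$ changes by at most
$$2e^\gamma K\big((p-1)\gamma\big)^{q-1}\le3K\lambda^{1/p}.$$
Hence there are at most $3KR\lambda^{-1/q}$ non-saturating pushes, and the time is $O_\epsilon(k\lambda^{-1-2/q})$.

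*Second bound.* We batch the pushes with dynamic trees [17]. On $n$ nodes, these support link, cut, finding the root, and minimum and addition along the path to the root, each in amortized time $O(\log n)$.

Maintain a forest of admissible arcs, directed toward the roots and labeled by their residuals, in which every active node is a root. Before adding the mass of a deletion, cut the parent arcs of its endpoints. Process an active root $v$ as follows.

- If no admissible arc leaves $v$, cut the arcs from its children and raise $v$.
- Otherwise, choose an admissible arc $(v,u)$. If $u$ is in the tree of $v$, send flow around the resulting cycle until an arc saturates.
- If $u$ is in another tree, link $v$ to $u$. While $v$ is active and is not a root, send to its root the smaller of $m(v)-\lambda d(v)$ and the least residual on the path.

Saturated forest arcs are cut immediately. No push takes an arc above its target, interior nodes keep their mass, and only roots gain mass. So Lemma 10 and the forest invariant continue to hold.

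There are still at most $R$ saturations, and hence at most $2R+2k$ cuts. The forest has at most $R$ arcs, so there are $O(R+k)$ links. Every path or cycle operation either saturates an arc or ends the loop that follows a link. The time is thus $O((R+k)\log(R+k))$. ∎

**Corollary 11 (Conductance).** *Let $\phi(G)\ge\phi$. Under $k\le c_\epsilon\phi\,\mathrm{vol}(G)$ online deletions, one can maintain conductance at least $(1-\epsilon)\phi$ while pruning a growing set of volume $O(i/(\epsilon\phi))$ after $i$ deletions. The total time is $O_\epsilon(k\phi^{-2}\min\{1/\phi,\log(2k/\phi)\})$.*

*Proof.* Choose $q$ so close to $1$ that $2^{1-q}(\phi/q)^q\ge(1-\epsilon/2)\phi$. Apply Theorem 9 with $\lambda=(\phi/q)^q$ and accuracy $\epsilon/2$, and use both parts of (1). The constants are bounded independently of $q$. ∎

## 6 Examples and Lower Bounds

### 6.1 Pruning a hypercube

The hypercube $\{0,1\}^n$ has spectral gap $2/n$. After any $k\le c_\epsilon2^n$ edge deletions, Theorem 9 removes $O(k/\epsilon)$ nodes and restores a gap of $(1-\epsilon)2/n$. The route through conductance guarantees only $\Omega(1/n^2)$.

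### 6.2 A chain of stars

**Proposition 12.** *For all integers $n,j\ge1$, there are graphs $G$ of arbitrarily large volume, each with a set $F$ of $n$ edges, such that:*

1. $\lambda_q(G)\ge1/(8j)$ *and* $\phi(G)\ge1/(5n)$.
2. *Every $P$ with $\mathrm{vol}(P)\le nj/2$ has $\lambda_q((G-F)[V\setminus P])\le(4/n)^q$.*

*Proof.* Take a hub $o$ with at least $nj$ pendant leaves. Attach $j$ paths $o,v_{1,r},\dots,v_{n,r}$, for $1\le r\le j$. For each $i$, add a node $c_i$ adjacent to $o$ and to all $v_{i,r}$. Let $F=\{c_io:1\le i\le n\}$ and $U_i=\{c_i,v_{i,1},\dots,v_{i,j}\}$.

For item 1, consider any $g$ with $g(o)=0$. We have $|g(v_{i,r})|^q\le2|g(c_i)|^q+2|g(v_{i,r})-g(c_i)|^q$. Summing with degree weights gives $\|g\|^q\le8j\,\mathcal E_G(g)$.

Next, let $T_r$ be the total variation of $g$ along path $r$. Then $|g(v_{i,r})|\le T_r$ and $j|g(c_i)|\le\sum_r\big(T_r+|g(c_i)-g(v_{i,r})|\big)$. Hence
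$$\sum_vd(v)|g(v)|\le5n\sum_{uv\in E}|g(u)-g(v)|.$$
Applied to indicators, this bounds the conductance.

For item 2, let $g=i$ on $U_i$ and $g=0$ elsewhere. Its energy in $G-F$ is at most $nj$. Each $U_i$ has volume at least $3j$, so nodes of total volume at least $nj$ with $g\ge n/2$ survive. The hub also survives, and its degree is at least $nj$. Thus $\min_c\|g-c\|^q\ge nj(n/4)^q$. ∎

Put $\lambda=1/(8j)$ and $k=n$. Two choices of parameters give the claims in the introduction.

**The bounds of Theorem 5 are optimal for fixed $\epsilon$.** Fix $\alpha\in(0,1)$ and take $n=\lceil5(\alpha\lambda)^{-1/q}\rceil$. Any $P$ that restores a gap of $\alpha\lambda$ has $\mathrm{vol}(P)>k/(16\lambda)$. If $\mathrm{vol}(P)\le\mathrm{vol}(G)/2$, its cut-size is at least $j/10=\Omega_\alpha(k/\lambda^{1/p})$.

**Pruning by conductance can lose quadratically.** Take $q=2$ and $j=80n$. The volume budget of [16] is $8k/\phi(G)\le nj/2$. Every set within this budget leaves a spectral gap of at most $16/n^2=O(\lambda^2)$.

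## 7 Conclusion

A $p$-norm flow diffusion that re-seeds itself certifies the $q$-Laplacian gap of the graph outside its high level cuts. As a result, the spectral gap, the conductance, and all the gaps between them can be restored up to a factor $1-\epsilon$ by local pruning.

Three questions remain open. We do not know whether the number of deletions allowed can depend polynomially on $\epsilon$. Our mixing time guarantee is proved for the exact diffusion, and we have not extended it to Algorithm 1. Finally, our time bounds are amortized, and a spectral analogue of the worst-case guarantees of [14] would be of interest.
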